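\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{remark}[assumption]{Remark}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}[1]{[\![#1]\!]}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Bilateral Teleoperation of Arbitrarily Many Robots under Randomized Scheduling: Mean Passivity and Order-Optimal Transparency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the force feedback of a teleoperator with one master and $N$ slaves must degrade with $N$ when a single slave can transmit per sampling instant. The channel is lossless, with synchronized clocks, ideal highest-bid arbitration, sampling intervals at most $h$ and delays at most $T$. The controllers use positions and velocities. Along every motion, in contact or not, their torques must match those of an ideal spring coupling of scalar stiffness $K$, with a root-mean-square error of at most $\eps$ times the spring torques plus $\beta$ times the velocities. For $\eps\le 1/24$, the least $\beta$ is of order $K(T+Nh)$ among deterministic schemes, and also among schemes that are passive on almost every sample path. Among randomized schemes that are passive in the mean, it is of order $K(T+h\min\{1/\eps,\sqrt N\})$, and hence bounded in $N$ for each $\eps>0$. This order is attained by a randomized Try-Once-Discard protocol, a Kalman-type filter and a small dry friction at the master. The resulting nonlinear closed loop has almost surely bounded energy under passive operators and environments, synchronizes almost surely in free motion, and reflects static forces exactly. The constants are explicit but large.
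\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{ilateral} teleoperation lets a person move remote robots and feel the forces acting on them. A teleoperator has to be stable with unknown operators and environments, and it has to be transparent, in that the communication should distort the felt forces as little as possible \cite{Lawrence}. Stability under delays is usually obtained from passivity, through scattering or wave variables \cite{Anderson,Niemeyer}, proportional plus damping (P+d) control \cite{Nuno}, or energy tanks \cite{Franken}.

In a single-master-multiple-slaves (SMMS) system, the slaves also compete for the network. The standard access rules are the Round-Robin (RR) protocol and the Try-Once-Discard (TOD) protocol, which serves the node with the largest error \cite{Walsh,Nesic,Liu}. Stochastic protocols were analyzed in \cite{Tabbara}. Li et al.\ \cite{Li2018} studied SMMS teleoperation under RR and TOD, and gave stability criteria for P+d controllers that reflect the average environment force to the operator. Event-triggered adaptive controllers under TOD were developed in \cite{Li2025}. The criteria in both works are sufficient conditions that depend on the number $N$ of slaves. For stiffness $K$, damping $B$, sampling bound $h$ and delay bound $T$, the RR criterion of \cite{Li2018} reduces by Schur complements to
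\begin{equation}\label{eq:Li}
B>K\big(T+(N+1)h/2\big).
\end{equation}
Thus the damping that the operator has to overcome grows in proportion to the size of the team.

These works leave open whether such a loss belongs to the particular designs or to the channel. There is a reason to suspect the channel: the operator should feel an average of $N$ unrelated contact forces, and hearing from every slave takes $N$ slots. Random sampling estimates an average in far fewer slots. However, a torque that contains an estimation error does work on an operator who moves along that error, and so it threatens passivity.

This paper settles the question, up to absolute constants, over all controllers based on positions and velocities and all protocols based on highest-bid arbitration. The distortion of the torques is measured by a relative error $\eps$ and a parasitic impedance $\beta$. For a lossless channel and $0\le\eps\le1/24$, the least $\beta$ is of order
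\begin{align*}
&K(T+Nh)&&\text{for deterministic schemes and for pathwise passive schemes,}\\
&K\big(T+h\min\{1/\eps,\sqrt N\}\big)&&\text{for schemes that are passive in the mean.}
\end{align*}
Hence a channel with a fixed packet rate can serve any number of slaves in contact, with fixed gains and fixed accuracy. Passivity in the mean is strong enough to give almost sure stability. We also show that linear schemes with data-independent scheduling cannot remove the dependence on $N$.

Several ingredients are borrowed. Estimating sums from minima of exponential variables is due to Cohen \cite{Cohen} and to Mosk-Aoyama and Shah \cite{Mosk}, and bus arbitration was used for data aggregation in \cite{Andersson}. Our filter has the Kalman form. It combines sampled increments with sampled values as in \cite{Storm}, and uses stored values as control variates as in \cite{Saga}. Coulomb friction is known to absorb the energy generated by bounded quantization errors \cite{Abbott,Diolaiti}, and passivity in expectation is familiar in stochastic control \cite{Florchinger}. The main new step is Lemma~\ref{lem:filter}. It shows, by a quartic storage function, that the part of the unbounded estimation error which exceeds the friction level is controlled by the velocities, with a gain independent of $N$.

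Section~\ref{sec:problem} defines the admissible schemes and the objectives. Section~\ref{sec:design} constructs and analyzes the randomized scheme, and Section~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notations}: $|\cdot|$ is the Euclidean norm and $s_+=\max\{s,0\}$. For a family $a=(a_m,a_1,\dots,a_N)$ of vectors in $\mathbb R^n$, put
\[
\bar a=\frac1N\sum_{i=1}^Na_i,\qquad
\langle a,b\rangle=a_m^\top b_m+\frac1N\sum_{i=1}^Na_i^\top b_i,\qquad
|a|_N^2=\langle a,a\rangle .
\]
A missing master entry is taken to be zero. For a random signal, $\|a\|_t^2=\E\int_0^t|a(s)|_N^2ds$. We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

The plant is that of \cite{Li2018}. It has one master and $N\ge2$ slaves, each with $n$ joints:
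\begin{equation}\label{eq:robots}
M_j(q_j)\ddot q_j+C_j(q_j,\dot q_j)\dot q_j=f_j+\tau_j,\qquad j=m,1,\dots,N .
\end{equation}
Here $f_j$ is the external force and $\tau_j$ is the control torque after gravity compensation. The constant formation offsets have been subtracted from the slave positions, so synchronization means $q_i-q_m\to0$. The robots need not be identical. Their coefficients are smooth and have the usual properties:
\begin{enumerate}
\item[P1.] $M_j$ is symmetric, with eigenvalues between two positive constants.
\item[P2.] $\dot M_j=C_j+C_j^\top$.
\item[P3.] $|C_j(q_j,x)y|\le c_j|x||y|$ for some constant $c_j$.
\end{enumerate}

\begin{assumption}\label{as:net}
The sampling instants, or slots, $0=s_0<s_1<\cdots$ are deterministic, tend to infinity and satisfy $s_{l+1}-s_l\le h$. The clocks are synchronized. Every transmitted packet carries a time stamp and arrives with a delay in $[0,T]$.
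\end{assumption}

Thus $h$ and $T$ are the constants $MATI$ and $MAD$ of \cite{Li2018}.

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of measurable rules of the following kind. At each $s_l$, a fresh random element $\omega_l$ is drawn, and every slave prepares a real bid and a packet. The highest bid wins, with ties going to the smallest index. The winner's index, bid and packet form the \emph{record} of the slot, which is sent to the master.
\begin{enumerate}
\item The bid, packet and torque of slave $i$ at time $t$ may depend on the $\omega_l$ drawn so far, on $q_i$ and $q_m$ over $[0,t]$, and on the records already formed.
\item The torque $\tau_m(t)$ may depend on the $\omega_l$ drawn so far, on $q_m$ over $[0,t]$, and on the records that have arrived.
\end{enumerate}
The scheme is \emph{deterministic} if it ignores the $\omega_l$. It is \emph{linear} if, for fixed $\omega_l$, the bids do not depend on $q$ and the map $q\mapsto\tau$ is linear.
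\end{definition}

\begin{remark}
Under TOD each slave bids its weighted error. Under RR it bids $1$ in its turn and $0$ otherwise. Definition~\ref{def:scheme} permits unlimited packets, shared randomness, overhearing among the slaves and an instantaneous forward link, which strengthens the lower bounds. The scheme of Section~\ref{sec:design} uses none of these. Its packets contain one vector of $\mathbb R^n$, and each slave learns only delayed samples of $q_m$ and whether it has won.
\end{remark}

The operator and the environments may react to all past random choices, but cannot foresee future ones. To express this, let $(\mathcal F_t)$ be any filtration such that $\omega_l$ is $\mathcal F_{s_l}$-measurable and independent of $\mathcal F_{s_l-}$, with $\mathcal F_{0-}$ trivial. A \emph{motion} is an adapted, locally absolutely continuous process $q$ with deterministic $q(0)$ and with $\|\dot q\|_t<\infty$ for all $t$.

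With perfect communication, one would join each slave to the master by a spring of stiffness $K>0$:
\begin{equation}\label{eq:ideal}
\tau_i^\circ=K(q_m-q_i),\qquad \tau_m^\circ=K(\bar q-q_m),\qquad
U(q)=\frac{K}{2N}\sum_{i=1}^N|q_i-q_m|^2 .
\end{equation}
This coupling reflects the average slave torque to the master at every instant, and $\langle\tau^\circ,\dot q\rangle=-\dot U$. The objective is to imitate it without generating energy.

\begin{definition}\label{def:goals}
A scheme is called
\begin{enumerate}
\item \emph{$(\eps,\beta)$-transparent} if, for every motion with $q(0)=0$ and every $t\ge0$,
\begin{equation}\label{eq:transp}
\|\tau-\tau^\circ\|_t\le\eps\|\tau^\circ\|_t+\beta\|\dot q\|_t ;
\end{equation}
\item \emph{pathwise passive} if, for every motion, almost surely $\int_0^t\langle\tau,\dot q\rangle ds\le E_0$ for all $t$;
\item \emph{passive in the mean} if $\E\int_0^\vartheta\langle\tau,\dot q\rangle ds\le E_0$ for every motion and every bounded stopping time $\vartheta$.
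\end{enumerate}
The constant $E_0$ may depend on the motion only through $q(0)$. Each property is required for every timing allowed by Assumption~\ref{as:net}.
\end{definition}

\begin{remark}
The error $\eps$ is relative to the root-mean-square load of the team. The impedance $\beta$ accounts both for injected damping and for late force information. Condition \eqref{eq:transp} is not restricted to free motion. It must also hold when every slave is pushed by a different environment.
\end{remark}

\section{Controller Design and Stability Analysis}\label{sec:design}

\subsection{Randomized TOD protocol}

The protocol is TOD with weights that are redrawn in every slot.

\begin{definition}[Lottery]
Suppose that slave $i$ holds a vector $y_i\in\mathbb R^n$. A \emph{lottery on $y$} takes eight slots. In the $l$-th of them, slave $i$ bids $|y_i|/\xi_{il}$ with packet $y_i$, where the $\xi_{il}$ are independent exponential variables of mean one. From the winners $I_l$ and the winning bids $b_l$, the master computes
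\[
R=\frac{7}{N\sum_{l=1}^8b_l^{-1}},\qquad
Y=\frac R8\sum_{l=1}^8\frac{y_{I_l}}{|y_{I_l}|}.
\]
If all $y_i$ vanish, the winning bids are zero and it sets $R=0$, $Y=0$.
\end{definition}

\begin{lemma}\label{lem:lottery}
Let $\rho=\frac1N\sum_i|y_i|$ and $\kappa=\sqrt{3/2}$. Then $R=\rho/Z$ for a random variable $Z>0$ with
\begin{equation}\label{eq:moments}
\E Z^{-2}=\tfrac76,\qquad \E Z^2=\tfrac{72}{49},\qquad \kappa^2\,\E Z^6\le11\,\E Z^2 .
\end{equation}
Moreover, for all $e\in\mathbb R^n$ and $a\ge0$,
\begin{equation}\label{eq:quartic}
\E|e+a(Y-\bar y)|^4\le(|e|^2+\kappa a^2\rho^2)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The case $\rho=0$ is trivial, so by scaling let $\rho=1$. The minimum $b_l^{-1}=\min_i\xi_{il}/|y_i|$ is exponential with rate $N$. It is independent of $I_l$, and $\Prob(I_l=i)=|y_i|/N$. Hence $7Z$ has the Gamma law of shape $8$ and is independent of the winners. This gives $\E Z^p=(7+p)!/(7^p\,7!)$ for integers $p\ge-7$. In particular $\E Z^6/\E Z^2=17160/2401$, and \eqref{eq:moments} follows. Also
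\[
\E R=1,\quad \E(R-1)^2=\tfrac16,\quad \E(R-1)^4=\tfrac{13}{40},\quad
\E[R^2(R-1)^2]=\tfrac{91}{120},\quad \E R^4=\tfrac{343}{120}.
\]
For a centered random vector $X$, expanding and using $4|e||X|^3\le2|e|^2|X|^2+2|X|^4$ gives
\begin{equation}\label{eq:expand}
\E|e+X|^4\le|e|^4+8|e|^2\E|X|^2+3\E|X|^4 .
\end{equation}

Put $g=|\bar y|^2$ and $w=1-g$. Then $Y-\bar y=(R-1)\bar y+RD$, where $D$ is independent of $R$ and is the average of eight independent centered vectors, each of norm at most $2$ and mean square $w$. Therefore
\[
\E|D|^2=w/8,\qquad \E|D|^4\le(32w+168w^2)/8^4 .
\]
So $Y-\bar y$ is centered, with mean square $g/6+7w/48\le1/6$. Apply \eqref{eq:expand} conditionally on $R$, and use $w=gw+w^2$:
\[
\E|Y-\bar y|^4\le\tfrac{13}{40}g^2+\tfrac{91}{120}gw+\tfrac{343}{40}\E|D|^4
\le0.33g^2+0.83gw+0.42w^2\le\tfrac12 .
\]
A second use of \eqref{eq:expand} bounds the left side of \eqref{eq:quartic} by $|e|^4+\frac43a^2|e|^2+\frac32a^4$, which is at most the right side.
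\end{proof}

\subsection{Filter and controller}

Put
\[
H=33h,\qquad d=1+\lceil T/H\rceil,\qquad L=(d+1)H\le T+99h .
\]
\emph{Frame} $k$ is the interval $[kH,(k+1)H)$. It contains at least $33$ slots, and the first $33$ are used. Everything sent in frame $k$ has arrived by time $(k+d)H$, and is buffered until then. All sequences below are zero at negative indices.

In frame $k$ the master broadcasts $q_m(kH)$. The reference available to the slaves in frame $k$ is thus $r_k=q_m((k-d)H)$ for $k\ge d$, and $r_k=0$ for $k<d$. Slave $i$ keeps a value $\hat x_i$, of which the master has a copy. At time $kH$ it computes
\[
x_i(k)=q_i(kH)-r_k,\qquad
\Delta_i(k)=x_i(k)-x_i(k-1),\qquad
\eta_i(k)=x_i(k)-\hat x_i(k-1).
\]
The slots are then used as follows, with independent random variables throughout.
\begin{enumerate}
\item Two lotteries are held on $\Delta(k)$. Let $W_k$ be the output $R$ of the first, and $Y_k$ the output $Y$ of the second.
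\item Two lotteries are held on $\eta(k)$. Let $S_k$ be the output $R$ of the first, and $Y_k'$ the output $Y$ of the second.
\item In the last slot, the bids are independent and uniform on $[0,1]$. The winner $i$ sends $x_i(k)$ and sets $\hat x_i(k)=x_i(k)$. The other stored values are unchanged.
\end{enumerate}

The master estimates $\bar x(k)$ by $u_k$, where
\begin{equation}\label{eq:filter}
\begin{aligned}
&u_k^-=u_{k-1}+Y_k,\qquad P_k^-=P_{k-1}+W_k^2,\qquad a_k=\frac{P_k^-}{P_k^-+S_k^2},\\
&u_k=(1-a_k)u_k^-+a_k\Big(\frac1N\sum_{i=1}^N\hat x_i(k-1)+Y_k'\Big),\qquad P_k=(1-a_k)P_k^- ,
\end{aligned}
\end{equation}
with $a_k=1$ if $S_k=0$. For $t$ in frame $k$, the torques are
\begin{equation}\label{eq:control}
\begin{aligned}
\tau_i&=K(r_k-q_i)-B\dot q_i,\\
\tau_m&=K(r_{k-d}+u_{k-d}-q_m)-B\dot q_m-\delta KS_{k-d}\sgn(\dot q_m),
\end{aligned}
\end{equation}
with $B,\delta>0$. Here $\sgn(v)=v/|v|$ for $v\ne0$. For a prescribed motion, take $\sgn(0)=0$. In closed loop, $\sgn(0)$ may be any vector of the unit ball, as usual for dry friction. All estimates below hold for every such choice. Thus the slaves run a plain P+d law, while the master has a new set point and a friction term.

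Define the estimation error and its excess over the friction level by
\[
e_k=u_k-\bar x(k),\qquad z_k=(|e_k|-\delta S_k)_+ .
\]
For a bounded stopping time $\vartheta$, let $\chi_k$ be the indicator of $\{kH\le\vartheta\}$, and put
\[
\dn{y}_\vartheta^2=H\sum_{k\ge0}\E\big[\chi_k|y(k)|_N^2\big],
\]
with the absolute value in place of $|\cdot|_N$ for scalar sequences.

\begin{lemma}\label{lem:filter}
For every motion and every bounded stopping time $\vartheta$,
\begin{equation}\label{eq:key}
\dn z_\vartheta\le\delta^{-1}\dn\Delta_\vartheta,\qquad
\dn S_\vartheta\le2.2\min\big\{\dn x_\vartheta,\;N\dn\Delta_\vartheta\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G_k=\mathcal F_{kH-}$. The quantities $\chi_k$, $x(k)$, $\Delta(k)$, $\eta(k)$, $e_{k-1}$ and $P_{k-1}$ are $\mathcal G_k$-measurable, and the variables drawn in frame $k$ are independent of $\mathcal G_k$. Put
\[
v=\frac1N\sum_i|\Delta_i(k)|\le|\Delta(k)|_N,\qquad
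\sigma=\frac1N\sum_i|\eta_i(k)|\le|\eta(k)|_N .
\]
By \eqref{eq:filter}, the errors $e_k^-=u_k^--\bar x(k)$ and $e_k$ satisfy
\[
e_k^-=e_{k-1}+Y_k-\bar\Delta(k),\qquad
e_k=(1-a_k)e_k^-+a_k(Y_k'-\bar\eta(k)).
\]
By induction, $P_k^-=0$ implies $e_k^-=0$, and $P_k=0$ implies $e_k=0$. With $0/0=0$, we may therefore define the storage function
\[
\Psi_k=\Phi_k+11P_k,\qquad \Phi_k=|e_k|^4/P_k,
\]
and likewise $\Psi_k^-$ and $\Phi_k^-$. We shall use twice the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\frac{(A_1+A_2)^2}{D_1+D_2}\le\frac{A_1^2}{D_1}+\frac{A_2^2}{D_2}.
\end{equation}

\emph{Prediction.} If $v=0$, then $\Psi_k^-=\Psi_{k-1}$. Otherwise $W_k=v/Z$, and \eqref{eq:quartic} and \eqref{eq:cs} give
\[
\E[\Phi_k^-\mid\mathcal G_k,W_k]\le\frac{(|e_{k-1}|^2+\kappa v^2)^2}{P_{k-1}+W_k^2}\le\Phi_{k-1}+\kappa^2v^2Z^2 .
\]
Since $\frac32\cdot\frac{72}{49}+11\cdot\frac76<16$, in both cases
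\begin{equation}\label{eq:pred}
\E[\Psi_k^-\mid\mathcal G_k]\le\Psi_{k-1}+16v^2 .
\end{equation}

\emph{Correction.} Let $\E'$ denote expectation given $\mathcal G_k$ and the first two lotteries. We claim that
\begin{equation}\label{eq:corr}
\E'[\Psi_k+16\delta^2z_k^2]\le\Psi_k^- .
\end{equation}
If $\sigma=0$ or $P_k^-=0$, then $P_k$, $e_k$ and $z_k$ vanish and the claim holds. Otherwise, dropping the index $k$, we have $S=\sigma/Z$, $0<a<1$ and
\[
P=(1-a)P^-=aS^2=(1-a)^2P^-+a^2S^2 .
\]
The inequality $(|e|-2\delta S)^2\ge0$ gives $z\le|e|^2/(4\delta S)$. Hence $16\delta^2z^2\le|e|^4/S^2=a\Phi$. By \eqref{eq:quartic} and \eqref{eq:cs},
\begin{align*}
\E'[\Phi+16\delta^2z^2\mid S]
&\le(1+a)\frac{\big((1-a)^2|e^-|^2+\kappa a^2\sigma^2\big)^2}{(1-a)^2P^-+a^2S^2}\\
&\le(1+a)\big[(1-a)^2\Phi^-+\kappa^2Z^4a(1-a)P^-\big]\\
&\le\Phi^-+\kappa^2Z^4aP^- .
\end{align*}
Now $a/Z^2=P^-/(P^-Z^2+\sigma^2)$ is decreasing in $Z$, while $Z^4$ is increasing. Chebyshev's association inequality, applied to the law of $Z$ reweighted by $Z^2$, and then \eqref{eq:moments} yield
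\[
\kappa^2\E'[Z^4a]\le\kappa^2\frac{\E Z^6}{\E Z^2}\,\E'a\le11\,\E'a .
\]
Since $aP^-=P^--P$, this proves \eqref{eq:corr}.

Combining \eqref{eq:pred} and \eqref{eq:corr}, and using $\chi_k\le\chi_{k-1}$, we obtain
\[
\E[\chi_k\Psi_k]+16\delta^2\E[\chi_kz_k^2]\le\E[\chi_{k-1}\Psi_{k-1}]+16\,\E\big[\chi_k|\Delta(k)|_N^2\big].
\]
All terms are finite by induction, and $\Psi_{-1}=0$. Summation gives the first bound in \eqref{eq:key}.

\emph{Stored values.} The winner of the last slot is uniformly distributed, so
\begin{align*}
\E\big[|\hat x(k)|_N^2\mid\mathcal G_k\big]&=(1-\tfrac1N)|\hat x(k-1)|_N^2+\tfrac1N|x(k)|_N^2,\\
\E\big[|x(k)-\hat x(k)|_N^2\mid\mathcal G_k\big]&=(1-\tfrac1N)|\eta(k)|_N^2 .
\end{align*}
Multiply by $\chi_k\ge\chi_{k+1}$, take expectations and sum. The first identity gives $\dn{\hat x(\cdot-1)}_\vartheta\le\dn x_\vartheta$, so $\dn\eta_\vartheta\le2\dn x_\vartheta$. For the second, note that $x(k)-\hat x(k)=\eta(k+1)-\Delta(k+1)$ and $\eta(0)=\Delta(0)$. It gives $\dn{\eta-\Delta}_\vartheta\le(1-\frac1{2N})\dn\eta_\vartheta$, so $\dn\eta_\vartheta\le2N\dn\Delta_\vartheta$. Finally, $\E[S_k^2\mid\mathcal G_k]=\frac76\sigma^2$ and $2\sqrt{7/6}<2.2$.
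\end{proof}

\subsection{Passivity, transparency and synchronization}

The main result uses a damping condition that does not contain $N$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:net}, let $0<\eps\le1/2$, $\delta=\eps/5$ and
\begin{equation}\label{eq:B}
B>B_0:=K(T+300h/\eps).
\end{equation}
Put $\alpha=B-B_0$. For every $N$, the scheme \eqref{eq:filter}--\eqref{eq:control} has the following properties.
\begin{enumerate}
\item It is passive in the mean. More precisely, for every motion and every bounded stopping time $\vartheta$,
\begin{equation}\label{eq:passive}
\E\int_0^\vartheta\langle\tau,\dot q\rangle dt+\E U(q(\vartheta))+\alpha\|\dot q\|_\vartheta^2
\le E_0:=U(q(0))+\frac{B_0}{H}|q(0)|_N^2 .
\end{equation}
\item It is $(\eps,3B)$-transparent.
\item It is also $(0,\,2B+47\eps NKh)$-transparent.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend the motion to $t<0$ by $q(t)=(1+t/H)_+q(0)$. Then $r_k=q_m((k-d)H)$ and $r_k+u_k=\bar q(kH)+e_k$ for all integers $k$. Put
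\[
J_\vartheta^2=\E\int_{-\infty}^\vartheta|\dot q|_N^2dt=\|\dot q\|_\vartheta^2+|q(0)|_N^2/H .
\]
In frame $k$, the torques \eqref{eq:control} can be written as
\begin{equation}\label{eq:split}
\tau=\tau^\circ-B\dot q+K\gamma+K(\psi,0,\dots,0),
\end{equation}
where
\begin{gather*}
\gamma_m=\bar q((k-d)H)-\bar q(t),\qquad \gamma_i=q_m((k-d)H)-q_m(t),\\
\psi=e_{k-d}-\delta S_{k-d}\sgn(\dot q_m).
\end{gather*}
The definition of $z_k$ implies
\begin{equation}\label{eq:psi}
\psi^\top\dot q_m\le z_{k-d}|\dot q_m|,\qquad |\psi|\le z_{k-d}+2\delta S_{k-d}.
\end{equation}

The delay term is estimated in the usual way \cite{Nuno}. We have $|\gamma(t)|_N^2\le L\int_{t-L}^t|\dot q|_N^2ds$, and hence $\|\gamma\|_\vartheta\le LJ_\vartheta$. Similarly,
\[
\Delta_i(k)=\int_{(k-1)H}^{kH}\dot q_i\,ds-\int_{(k-d-1)H}^{(k-d)H}\dot q_m\,ds
\]
gives $\dn\Delta_\vartheta\le\sqrt2HJ_\vartheta\le47hJ_\vartheta$. By Lemma~\ref{lem:filter} and $\eps\le1/2$,
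\begin{equation}\label{eq:leak}
K\|\gamma\|_\vartheta+K\dn z_\vartheta\le K(T+99h+235h/\eps)J_\vartheta\le B_0J_\vartheta .
\end{equation}
Pair \eqref{eq:split} with $\dot q$ and integrate. Using \eqref{eq:psi}, \eqref{eq:leak} and the Cauchy--Schwarz inequality, we get
\[
\E\int_0^\vartheta\langle\tau,\dot q\rangle dt\le U(q(0))-\E U(q(\vartheta))-B\|\dot q\|_\vartheta^2+B_0J_\vartheta^2 .
\]
This is \eqref{eq:passive}.

Next, let $t$ be deterministic. Since $d\ge1$, the torque on $[0,t]$ involves only those $S_k$ with $kH\le t-H$. Therefore \eqref{eq:split}--\eqref{eq:leak}, Lemma~\ref{lem:filter} and $4.4\,\delta\le\eps$ give
\begin{equation}\label{eq:error}
\|\tau-\tau^\circ\|_t\le2BJ_t+\eps K\min\big\{\dn x_{t-H},\;47NhJ_t\big\},
\end{equation}
where $\dn x_{t-H}=0$ if $t<H$. When $q(0)=0$ we have $J_t=\|\dot q\|_t$, and Claim 3 follows. For $s$ in frame $k$,
\[
x_i(k)=-\tau_i^\circ(s)/K+\big(q_i(kH)-q_i(s)\big)-\gamma_i(s).
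\]
Taking norms over the frames contained in $[0,t]$ yields $K\dn x_{t-H}\le\|\tau^\circ\|_t+2KL\|\dot q\|_t$. Since $2\eps KL\le B$, Claim 2 follows from \eqref{eq:error}.
\end{proof}

We now close the loop. During a frame, \eqref{eq:robots} and \eqref{eq:control} describe decoupled damped manipulators with constant set points. The friction term is understood in the sense of Filippov \cite{Filippov}, and the energy balance excludes finite escape for locally integrable forces. Let $V_{\rm kin}=\frac12\langle M\dot q,\dot q\rangle$, where $(M\dot q)_j=M_j\dot q_j$, and let $V=V_{\rm kin}+U$.

\begin{theorem}\label{thm:closed}
Assume the hypotheses of Theorem~\ref{thm:main} and P1--P3. Consider an adapted solution of \eqref{eq:robots} and \eqref{eq:control} on $[0,\infty)$ with a deterministic initial state. Suppose that $f=f^p+f^d$, where
\[
\int_0^t\langle f^p,\dot q\rangle ds\le E_p\quad\text{for all $t$, almost surely},\qquad
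F:=\E\int_0^\infty|f^d|_N^2dt<\infty ,
\]
with a constant $E_p$. Put $E_1=V_{\rm kin}(0)+E_0+E_p+F/(2\alpha)$. Then:
\begin{enumerate}
\item The velocities and position errors are almost surely bounded. For all $\lambda>0$,
\[
\Prob\Big(\sup_{t\ge0}V(t)>\lambda\Big)\le\frac{E_1}{\lambda},\qquad
\E\int_0^\infty|\dot q|_N^2dt\le\frac{2E_1}{\alpha}.
\]
\item If $f^p=0$, and in particular in free motion, then almost surely $\dot q\to0$ and $q_i-q_m\to0$ for all $i$.
\item Almost surely, if all robots are at rest from some time on, then $f_m=-\bar f$ from some later time on.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\vartheta$ be the minimum of $t$ and the first time at which $V\ge\lambda$. By P1, the solution frozen at $\vartheta$ has bounded velocity, so it is a motion. By P2, $\dot V_{\rm kin}=\langle f+\tau,\dot q\rangle$. Thus \eqref{eq:passive} and Young's inequality give
\[
\E V(\vartheta)+\tfrac\alpha2\|\dot q\|_\vartheta^2\le E_1 .
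\]
Markov's inequality and $t\to\infty$ give the first bound of Claim 1. Letting $\lambda\to\infty$ gives the second.

Now let $f^p=0$. By Claim 1 and \eqref{eq:error}, almost surely $\dot q$, $f$ and $\tau-\tau^\circ$ are square integrable, while $\dot q$ and $\tau^\circ$ are bounded. Fix such a path. By P1 and P3, $\ddot q$ is the sum of a bounded function and a square integrable one. Hence $\dot q$ is uniformly continuous, and Barbalat's lemma gives $\dot q\to0$. Integrating
\[
\frac{d}{dt}(M_i\dot q_i)=C_i^\top\dot q_i+f_i+(\tau_i-\tau_i^\circ)+\tau_i^\circ
\]
over $[t,t+1]$ shows that $\int_t^{t+1}\tau_i^\circ ds\to0$. Since $\dot\tau_i^\circ\to0$, we conclude that $\tau_i^\circ\to0$. This proves Claim 2.

Almost surely, every slave wins the last slot of infinitely many frames. If the robots come to rest, then $x(k)$ is eventually constant, and so eventually $\eta(k)=0$. From then on $S_k=0$ and $e_k=0$. By \eqref{eq:robots} and \eqref{eq:split}, eventually $f=-\tau=-\tau^\circ$, which proves Claim 3.
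\end{proof}

\section{Performance Limits under Scheduling Communication}\label{sec:limits}

For lower bounds it suffices to consider one timing, so let $s_l=lh$ and let all delays equal $T$. Fix a unit vector $\mathbf v\in\mathbb R^n$. For signs $\zeta\in\{-1,1\}^N$ and constants $A>0$, $\mu\ge0$, consider the motion
\begin{equation}\label{eq:test}
q_m=-\mu At\,\mathbf v,\qquad q_i=(\zeta_i-\mu)At\,\mathbf v .
\end{equation}
It has $\tau_m^\circ=K\bar\zeta At\,\mathbf v$ and $\|\tau^\circ\|_t\le KA\sqrt{2t^3/3}$.

Arbitration compares all $N$ bids, so a slot also conveys information about the slaves that lose. The next lemma limits this information.

\begin{lemma}\label{lem:read}
Fix a scheme, the values of the $\omega_l$, the constants $A,\mu$, and an integer $\ell\ge1$. The records of slots $0,\dots,\ell-1$ along \eqref{eq:test} can be computed by a deterministic procedure that reads distinct signs one at a time, guesses each sign before reading it, and makes at most $\ell-1$ correct guesses. Consequently:
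\begin{enumerate}
\item On $[0,\ell h+T)$, $\tau_m$ depends on $\zeta$ only through the readings. On $[0,\ell h)$, $\tau_i$ depends on $\zeta$ only through the readings and $\zeta_i$.
\item If the signs are independent with $\Prob(\zeta_i=1)=p$, then the number $Q$ of readings satisfies $\min\{p,1-p\}\,\E Q\le\ell-1$. Given the readings, the unread signs are still independent with the same law.
\end{enumerate}
\end{lemma}

\begin{proof}
The record of slot $0$ does not depend on $\zeta$, because $q(0)=0$. In a later slot, given the earlier records, slave $i$ has one bid and one packet for each possible value $\varsigma$ of $\zeta_i$. List the $2N$ pairs $(i,\varsigma)$ by decreasing bid, and then by increasing index. The winner is the first pair with $\varsigma=\zeta_i$. Go down the list until this pair is found. Whenever $\zeta_i$ is not yet known, guess $\varsigma$ and read it. A correct guess ends the slot, which proves the first assertion.

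Claim 1 follows from Definition~\ref{def:scheme}. For Claim 2, the choice of the next index and the decision to stop depend only on the previous readings. So the unread signs keep their law, and every guess is correct with conditional probability at least $\min\{p,1-p\}$.
\end{proof}

The first claim below transfers the classical cost of estimating an average by sampling \cite{Canetti} to channels with arbitration. The last two claims are energy arguments.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every $(\eps,\beta)$-transparent scheme with $0\le\eps\le1/24$ satisfies:
\begin{enumerate}
\item $\beta\ge cK(T+h\min\{1/\eps,\sqrt N\})$;
\item $\beta\ge cK(T+Nh)$, if it is deterministic;
\item $\beta\ge cK(T+Nh)$, if it is pathwise passive;
\item $\beta\ge cK(T+h\log N)$, if it is linear and passive in the mean.
\end{enumerate}
\end{theorem}

\begin{proof}
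Write $\mathcal E=\tau-\tau^\circ$. Random signs will always be independent of $\omega=(\omega_l)$. We apply \eqref{eq:transp} for each fixed $\zeta$ and then average the squares.

\emph{Claim 1.} Take $\mu=0$, $A=1$ and $t=\ell h+T$, so that $\|\dot q\|_t=\sqrt t$. For any law of $\zeta$, put
\[
\nu^2=\E\Var(\bar\zeta\mid\omega,\text{readings}).
\]
By Lemma~\ref{lem:read}, $\E|\mathcal E_m(s)|^2\ge K^2s^2\nu^2$ for $s<t$. Therefore \eqref{eq:transp} implies
\begin{equation}\label{eq:info}
\beta\ge K(\ell h+T)(\nu-\sqrt2\eps)/\sqrt3 .
\end{equation}
For $\ell=1$ no reading is needed. Setting all signs equal to one fair coin gives $\nu=1$, and hence
\begin{equation}\label{eq:basic}
\beta\ge K(T+h)/2 .
\end{equation}
This accounts for the term $KT$ in all four claims.

Now draw $p$ uniformly from $[0,1]$, and then draw independent signs with $\Prob(\zeta_i=1)=p$. Given $\omega$ and the readings, $p$ has a Beta law whose parameters sum to $Q+2$. Its variance is $\theta/(Q+2)$, where $\theta$ is the conditional mean of $p(1-p)$. Thus the conditional variance of $\bar\zeta$ equals
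\[
\frac{4\theta}{N^2}\Big(N-Q+\frac{(N-Q)^2}{Q+2}\Big)
=\frac{4\theta(N+2)^2}{N^2}\Big(\frac1{Q+2}-\frac1{N+2}\Big)
\ge\frac{4\theta}{Q+2}-\frac{4\theta}{N}.
\]
Lemma~\ref{lem:read} and Jensen's inequality give $\E[1/(Q+2)\mid p]\ge p(1-p)/\ell$. Since $\E[p(1-p)]=1/6$ and $\E[p^2(1-p)^2]=1/30$,
\[
\nu^2\ge\frac2{15\ell}-\frac2{3N}\ge\frac1{16\ell}\qquad\text{if }N\ge10\ell .
\]
Let $\Lambda=\min\{1/\eps,\sqrt N\}$. If $\Lambda^2<128$, the claim follows from \eqref{eq:basic}. Otherwise take $\ell=\lfloor\Lambda^2/128\rfloor\ge\Lambda^2/256$. Then $\sqrt2\eps\le1/(8\sqrt\ell)$, and \eqref{eq:info} gives $\beta\ge Kh\sqrt\ell/14\ge Kh\Lambda/224$.

\emph{Claim 2.} Take $\ell=\lfloor N/2\rfloor+1$. Run the procedure of Lemma~\ref{lem:read}, choosing each sign that it reads to agree with its guess. This fixes at most $N/2$ signs. Set all the others equal to one fair coin. The readings do not depend on this coin, so $\nu\ge1/2$. By \eqref{eq:info}, $\beta\ge K(T+Nh)/8$.

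\emph{Claim 3.} The idea is to make all unread slaves pull the same way, which the master cannot notice, and to let the whole system move along this pull. Take independent fair signs, $\mu=3$, $\ell=\lfloor N/6\rfloor+1$ and $t=\ell h$. Then $|\dot q|_N\le5A$ for all signs. Let $\zeta'$ agree with $\zeta$ on the signs that are read, and equal $1$ elsewhere. Primes will refer to the run with signs $\zeta'$ and the same $\omega$. The two runs have the same readings, and Lemma~\ref{lem:read} gives
\[
\E(\bar\zeta'-\bar\zeta)=1-\E Q/N\ge2/3 .
\]
For $s<t$, the master torque is the same in both runs, so
\[
\tau_m'=\tau_m^{\circ\prime}-K(\bar\zeta'-\bar\zeta)As\,\mathbf v+\mathcal E_m,\qquad
\tau_i'=\tau_i^{\circ\prime}+\mathcal E_i' .
\]
Given $\omega$ and the readings, $\mathcal E_i'$ is fixed, and $\mathcal E_i=\mathcal E_i'$ with probability at least $1/2$. Hence $\E|\mathcal E_i'|^2\le2\E|\mathcal E_i|^2$.

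In the primed run, the ideal torques do the work $-KA^2t^2/2$. The middle term of $\tau_m'$ does the work $\frac32K(\bar\zeta'-\bar\zeta)A^2t^2$, whose mean is at least $KA^2t^2$. Bounding the remaining terms by the Cauchy--Schwarz inequality and \eqref{eq:transp}, we obtain
\begin{align*}
\E\int_0^t\langle\tau',\dot q'\rangle ds
&\ge\tfrac12KA^2t^2-\sqrt2\Big(\eps KA\sqrt{2t^3/3}+5\beta A\sqrt t\Big)5A\sqrt t\\
&\ge A^2t\,(Kt/4-36\beta).
\end{align*}
There are finitely many sign vectors, so pathwise passivity holds almost surely for all of them at once. It therefore holds for $\zeta'$, even though $\zeta'$ depends on $\omega$. Thus the left side is at most $E_0$ for every $A$. Letting $A\to\infty$ gives $\beta\ge Kt/144\ge KNh/864$.

\emph{Claim 4.} Put $t_0=\beta/K$. Let $q^\zeta$ be the motion $q_m=0$, $q_i=\zeta_i\min\{t/t_0,1\}\mathbf v$. Denote its torque by $\tau^\zeta$ and its net torque by $\phi^\zeta=\tau_m^\zeta+\bar\tau^\zeta$. We first bound $\phi^\zeta$ from above.

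Let $q^*$ be the motion in which every robot has position $\frac1{4\beta}\int_0^t\phi^\zeta ds$. Its ideal torque is zero, so its torque satisfies $\|\tau^*\|_t\le\beta\|\dot q^*\|_t=\sqrt2\|\phi^\zeta\|_t/4$. Fix $t\ge t_0$ and put $X=\|\phi^\zeta\|_t/\sqrt{K\beta}$. Note that $\|\dot q^\zeta\|_t^2=K/\beta$. By linearity, the mean work along $q^\zeta+q^*$ is the sum of four terms:
\begin{align*}
\E\int_0^t\langle\tau^\zeta,\dot q^*\rangle ds&=KX^2/4,&
\E\int_0^t\langle\tau^*,\dot q^*\rangle ds&\ge-KX^2/8,\\
\E\int_0^t\langle\tau^*,\dot q^\zeta\rangle ds&\ge-\sqrt2KX/4,&
\E\int_0^t\langle\tau^\zeta,\dot q^\zeta\rangle ds&\ge-(\tfrac12+\eps+1)K .
\end{align*}
The last bound uses \eqref{eq:transp} on $[0,t_0]$. Scaling the motion by $A$ multiplies the sum by $A^2$, so passivity in the mean forces the sum to be nonpositive. Hence $X\le6$, that is,
\begin{equation}\label{eq:net}
\|\phi^\zeta\|_t\le6\sqrt{K\beta}\qquad\text{for all $t$ and $\zeta$}.
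\end{equation}

Next fix $\omega$ and a time $s\ge t_0$. By linearity, $\phi^\zeta=\sum_i\zeta_i\phi_i$ for some vectors $\phi_i$. Let $\mathcal J$ be the set of slaves that have won a slot by time $s$, which does not depend on $\zeta$. For $i\notin\mathcal J$, only $\tau_i$ depends on $\zeta_i$, so the coefficient of $\zeta_i$ in $\mathcal E_i$ is $N\phi_i+K\mathbf v$. With $\mathbf 1=(1,\dots,1)$, we have the identity
\[
K\Big(1-\frac{|\mathcal J|}N\Big)\mathbf v
=\frac1N\sum_{i\notin\mathcal J}(N\phi_i+K\mathbf v)-\phi^{\mathbf 1}+\sum_{i\in\mathcal J}\phi_i .
\]
Let $\E_\zeta$ be the average over independent fair signs. Their orthogonality gives
\[
K\Big(1-\frac{|\mathcal J|}N\Big)\le\big(\E_\zeta|\mathcal E|_N^2\big)^{1/2}+|\phi^{\mathbf 1}|+\big(|\mathcal J|\,\E_\zeta|\phi^\zeta|^2\big)^{1/2}.
\]
Suppose that $42^2t_0\le t\le Nh/6$. Then $t\ge h$ by \eqref{eq:basic}, so $|\mathcal J|\le3t/h\le N/2$ for $s\in[t,2t]$. Take $L_2$ norms over $\omega$ and $s\in[t,2t]$, and use \eqref{eq:transp} and \eqref{eq:net}:
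\[
\tfrac12K\sqrt t\le2\eps K\sqrt t+7\sqrt{K\beta}+\Big(\frac{3t}h\,\E\int_t^{2t}|\phi^\zeta|^2ds\Big)^{1/2}.
\]
Here $\E$ averages over both $\omega$ and $\zeta$. The first two terms on the right add up to at most $K\sqrt t/4$. Therefore $\E\int_t^{2t}|\phi^\zeta|^2ds\ge K^2h/48$. By \eqref{eq:net}, there are at most $1728b$ such intervals with disjoint interiors, where $b=\beta/(Kh)\ge1/2$. Taking $t=2^l\,42^2t_0$ for $l=0,1,\dots$ shows that $N<6\cdot42^2\,b\,2^{1728b}$, which proves the claim.
\end{proof}

\begin{corollary}\label{cor:law}
Let $0\le\eps\le1/24$. Let $\beta_{\rm mean}$ be the infimum of those $\beta$ for which some scheme is $(\eps,\beta)$-transparent and passive in the mean. Define $\beta_{\rm det}$ and $\beta_{\rm path}$ by requiring in addition that the scheme be deterministic or pathwise passive, respectively. Then
\[
\beta_{\rm mean}\asymp K\big(T+h\min\{1/\eps,\sqrt N\}\big),\qquad
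\beta_{\rm det}\asymp\beta_{\rm path}\asymp K(T+Nh).
\]
\end{corollary}

\begin{proof}
The lower bounds are in Theorem~\ref{thm:lower}. For the upper bound on $\beta_{\rm mean}$, apply Theorem~\ref{thm:main} with $B=2B_0$. If $\eps\ge1/(2\sqrt N)$, use its Claim 2. Otherwise, use its Claim 3 with the design parameter $1/(2\sqrt N)$ in place of $\eps$.

For the other two upper bounds, use the P+d controller with RR from \cite{Li2018}, holding the sample with the latest time stamp and starting from zero registers. Extend the motion by $q(t)=(1+t/h)_+q(0)$ for $t<0$. Every held value is then a position at most $L'=T+Nh$ old. So \eqref{eq:split} holds with $\psi=0$ and with a delay term satisfying $\int_0^t|\gamma|_N^2ds\le L'^2\int_{-\infty}^t|\dot q|_N^2ds$ on every path. With $B=KL'$, this deterministic scheme is pathwise passive and $(0,2KL')$-transparent.
\end{proof}

\begin{remark}
Corollary~\ref{cor:law} shows that the RR design of \cite{Li2018} is already order-optimal among deterministic schemes. It also shows that, within Definition~\ref{def:scheme}, no method that enforces passivity on each trajectory can improve this order, whatever the protocol. This includes wave variables and energy tanks with a finite initial charge.
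\end{remark}

\section{Numerical Studies}\label{sec:num}

Table~\ref{tab:mati} evaluates \eqref{eq:Li} and \eqref{eq:B} for the values $K=B=20$ and $T=0.2$\,s used in \cite{Li2018}. The entries come from these formulas, and no simulation is involved. The sampling interval allowed by \eqref{eq:B} is the same for all $N$, but it exceeds the one allowed by \eqref{eq:Li} only when $N+1>600/\eps$. With the present constants, which have not been optimized, the randomized scheme establishes a scaling law and is not a replacement for RR in small teams.

\begin{table}[h]\centering
\caption{Bound on the sampling interval $h$ (ms) for $K=B=20$ and $T=0.2$\,s}\label{tab:mati}
\begin{tabular}{lccccc}
\hline
$N$ & $3$ & $10^2$ & $10^3$ & $10^4$ & $10^5$\\
\hline
RR criterion \eqref{eq:Li} & 400 & 15.8 & 1.60 & 0.160 & 0.016\\
Theorem~\ref{thm:main}, $\eps=0.1$ & 0.267 & 0.267 & 0.267 & 0.267 & 0.267\\
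Theorem~\ref{thm:main}, $\eps=0.04$ & 0.107 & 0.107 & 0.107 & 0.107 & 0.107\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The best transparency of an SMMS teleoperator, in the sense of \eqref{eq:transp} with $\eps\le1/24$, has been determined up to absolute constants for a lossless channel that carries one slave packet per slot. The parasitic impedance must grow linearly with the number of slaves if the scheme is deterministic or pathwise passive. If passivity in the mean and a fixed relative error are accepted, it need not grow at all, and almost sure synchronization and exact static force reflection are retained. The analysis assumes a common scalar stiffness, synchronized clocks, and exact real-valued bids and packets. Finite word lengths, packet losses, several masters and sharp constants remain open.

\end{document}
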